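# Timescale Separation in Droop-Controlled Grids Need Not Have a Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid of droop-controlled inverters with stable slow and fast subsystems is stable when its power filters are fast enough and its lines are much faster still. We ask what the whole set of stabilizing time constants can be. We consider small-signal stability of unloaded radial feeders with a common filter time constant. With algebraic lines, the sets that occur are exactly the finite unions of open intervals that contain all small positive values. With dynamic lines, every finite union of open intervals occurs, up to a dilation. The largest number of intervals for $N$ inverters is of order $N^2$. When the filter and line time constants both vary, stability and instability can be prescribed on any two disjoint compact sets, after rescaling the line axis. In particular, line dynamics can stabilize a feeder whose reduced-order model is unstable.

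## I. Introduction

Droop control lets inverters share load without communication. The resulting grid has three kinds of states: voltage angles, filtered frequencies and amplitudes, and line currents. Baros, Hadjicostis and O'Sullivan [1] assign a timescale to each. They prove stability when two $N\times N$ matrices $E$ and $A^{(s)}$ are Hurwitz, the filter time constant $\varepsilon_1$ is below one bound, and the ratio $\varepsilon_2/\varepsilon_1$ of line to filter time constants is below another. Their example exceeds both bounds by more than five orders of magnitude and is still stable. It is tempting to read the bounds as poor estimates of a true threshold between stability and instability. We ask whether there is such a threshold.

Earlier work suggests a simple picture. For constant voltage amplitudes and algebraic lines, Maruf et al. [2] give conditions under which lossless or radial grids are stable for all filters. For uniform $R/X$ and proportional droop gains, Gorbunov et al. [3] split the grid into two-bus systems governed by one numerically computed threshold. Vorobev et al. [4] show that neglecting line dynamics can greatly overestimate the stability region. Later work refines the nested Lyapunov method [5] and gives decentralized sufficient conditions involving filters and line dynamics [6]–[8]. For general matrix pencils, quadratic upper bounds on the number of stability changes are known [9], [10]. To our knowledge, it has not been determined which stability sets a droop-controlled grid can have, or whether quadratically many changes can occur in one.

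***Contributions.*** For unloaded radial feeders in the model of [1], we prove three results.

1. We characterize the possible sets of stabilizing filter time constants, exactly for the reduced-order model and up to a dilation for the full model.
2. We show that the maximal number of stability intervals is $\Theta(N^2)$. For the reduced-order model we determine it asymptotically within a factor of two. The upper bounds also hold for loaded, meshed grids.
3. We show that, after rescaling, the growth rate can approximate any continuous function of the two time constants on a compact set.

Sections II and III give the model and the problem. Section IV states the results, Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

## II. Review of the Grid Model

The model of [1] has $N$ inverters, $M$ resistive-inductive lines, constant-impedance loads and a substation bus of fixed voltage. All filters have the same time constant $T:=\varepsilon_1$. The diagonal matrices $K_P,K_Q,R,X$ contain the droop gains, resistances and reactances.

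By a *feeder* we mean such a grid with the following properties:

- Its graph, including the substation, is a tree, so $M=N$.
- The matrices $K_P,K_Q,R,X$ are positive definite.
- There are no loads, and the set-points give the equilibrium with unit voltages, zero angles and zero currents.

Let $C$ be the inverter-line incidence matrix, which is invertible for a feeder. The exact linearization is

$$
\begin{gathered}
\dot\delta=\omega,\qquad T\dot\omega=-\omega-K_PCI_D,\qquad T\dot V=-V+K_QCI_Q,\\
\tau X\dot I_D=-RI_D+XI_Q+C^\top V,\qquad \tau X\dot I_Q=-RI_Q-XI_D+C^\top\delta .
\end{gathered}\tag{1}
$$

Physically $\tau=1/\omega_b$, where $\omega_b$ is the nominal frequency. The parameter $\varepsilon_2$ of [1] is $\tau(X_1\cdots X_M)^{1/M}$, and as in [1] we vary it with $R$ and $X$ fixed. For $\tau>0$, let $A(T,\tau)$ be the system matrix. Let $A(T,0)$ be the $3N\times3N$ matrix of the reduced-order model, whose lines are algebraic.

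Every feeder passes the two matrix tests of [1]. With $G-iB:=C(R+iX)^{-1}C^\top$, we have $B\succ0$ and

$$E=-K_Q(K_Q^{-1}+B),\qquad A^{(s)}=-K_P\big(B+G(K_Q^{-1}+B)^{-1}G\big).$$

Each is minus a product of two positive definite matrices, so each is Hurwitz.

The substitution

$$(K_P,T,\tau)\mapsto(K_P/\theta,\ \theta T,\ \theta\tau)\tag{2}$$

divides all eigenvalues by $\theta$. Thus any example with $\tau>0$ can be converted into one at 60 Hz.

## III. Problem Formulation

Let $\alpha(\cdot)$ denote the largest real part of the eigenvalues of a matrix, and put

$$\mathcal T_\tau:=\{T>0:\ \alpha(A(T,\tau))<0\}.$$

We call the connected components of $\mathcal T_\tau$ *stability windows*.

**Problem 1.** Which sets occur as $\mathcal T_\tau$? How many windows can $N$ inverters produce? Which shapes can the stable region in the $(T,\tau)$ plane take?

## IV. Main Results

### A. The Feeder as a System of Oscillators

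Define $\varrho:=RX^{-1}$, $Z:=(I+\varrho^2)^{1/2}$, $S:=\varrho Z^{-1}$ and

$$L_P:=X^{-1/2}C^\top K_PCX^{-1/2},\qquad L_Q:=X^{-1/2}C^\top K_QCX^{-1/2}.$$

For the Laplace variable $s$, write $\sigma:=Ts$, $w:=1+\sigma$ and $W:=w(wI+L_Q)^{-1}$. Let

$$\Psi(\sigma):=Z^{-1}\Big[TL_P+\sigma w\big(I+(\varrho+\tau sI)W(\varrho+\tau sI)\big)\Big]Z^{-1}.\tag{3}$$

**Lemma 1.** *For a feeder and $\tau\ge0$, $\det(sI-A(T,\tau))$ is a nonzero constant multiple of $\chi(\sigma):=\det(wI+L_Q)\det\Psi(\sigma)$. Moreover,*

$$\Psi=\sigma^2I+\sigma(I-SL_QS)+TZ^{-1}L_PZ^{-1}+\sigma SL_Q^2(wI+L_Q)^{-1}S+\Delta,\tag{4}$$

*where $\Delta:=\sigma wZ^{-1}\big[\tau s(\varrho W+W\varrho)+\tau^2s^2W\big]Z^{-1}$.*

So the reduced-order feeder is a system of oscillators with a memory term. The voltage droop gains set the damping, while $T$ and $K_P$ enter only the stiffness.

If $\varrho=\rho I$ and $K_P$ is proportional to $K_Q$, then $\Psi$ diagonalizes, as in [3]. Let $a,c$ be corresponding eigenvalues of $L_P,L_Q$, and put $z=1+\rho^2$. At $\tau=0$ they contribute the cubic $\sigma w(zw+c)+Ta(w+c)$, which is Hurwitz exactly when

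$$Ta(\rho^2c-z)<(2z+c)(z+c).$$

In this homogeneous case, $\mathcal T_0$ is therefore a single interval starting at zero.

### B. Weakly Damped Stars

A *star* has inverters $0,\dots,n$. Line $0$ joins inverter $0$ to the substation, and line $k\ge1$ joins inverter $0$ to inverter $k$.

Choose data $\rho_k>0$ and $m_k,l_k\in\mathbb R$ for $0\le k\le n$, and $\kappa_k>0$ for $1\le k\le n$. Put

$$z_k:=1+\rho_k^2,\qquad c_k:=z_k/\rho_k^2,\qquad \gamma_k:=2\rho_k/z_k .$$

Let $H$ be the symmetric matrix with $H_{kk}=l_k$, $H_{0k}=H_{k0}=\kappa_k$ for $k\ge1$, and all other entries zero. For large $\lambda$, small $\eta$ and $t\ge0$, set

$$
\begin{gathered}
X_0=1,\qquad X_k=\frac{z_0\lambda}{z_k\kappa_k^2\eta^2}\ \ (k\ge1),\qquad R_k=\rho_kX_k,\qquad \tau=\frac{\eta t}{\lambda},\\
k_{p,k}=X_kz_k(\lambda+\eta\sqrt\lambda\,l_k),\qquad k_{q,k}=X_kc_k(1+\eta m_k).
\end{gathered}\tag{5}
$$

We use two scalings, each with its own limit matrix.

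*Scaling A.* Here $\eta=\lambda^{-1/2}$, $\Omega=\sqrt{\lambda T}$ and

$$J(T,t):=\operatorname{diag}\big(m_k+\gamma_kt+ic_k/\sqrt T\big)+i\sqrt T\,H.$$

*Scaling B.* Here all $\rho_k$ equal $\rho$, so we drop the index on $z,c,\gamma$. We take $\eta=\lambda^{-1}$, $\Omega=\sqrt{\lambda T+c}$, $h:=c(1+c)$ and

$$J(T,t):=\operatorname{diag}\big(m_k+\gamma t-h/T\big)+i\sqrt T\,H.$$

**Lemma 2.** *In either scaling, as $\lambda\to\infty$,*

$$\frac{\Psi(i\Omega+\eta\xi/2)}{i\Omega\eta}\to\xi I-J(T,t)\tag{6}$$

*locally uniformly in the data, $\xi\in\mathbb C$, $t\ge0$ and complex $T$ with $\operatorname{Re}T>0$. For real $T>0$, also locally uniformly,*

$$\frac{2T}{\eta}\,\alpha(A(T,\tau))\to\alpha(J(T,t)).\tag{7}$$

### C. Sets of Stabilizing Filter Time Constants

We first build feeders that fail to be stable on exactly one prescribed interval.

**Lemma 3.**

*(a) Fix $\rho>0$. Let $\mathcal I$ be empty, $[T_1,\infty)$, or $[T_1,T_2]$, where $0<T_1\le T_2$. For all large $\lambda$, some star in scaling B with at most two inverters has $\mathcal T_\tau=(0,\infty)\setminus\mathcal I$ at $\tau=0$. If $\rho\ge1$, such a star exists for each $\tau\in[0,\lambda^{-3}]$. The data remain bounded as $\lambda\to\infty$.*

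*(b) If $0<4\tau<T_1$, some feeder with one inverter and $R/X=1/2$ has $\mathcal T_\tau=(T_1,\infty)$.*

Joining such feeders at the substation gives the first result.

**Theorem 1.** *Let $\mathcal T\subseteq(0,\infty)$.*

*(i) Some feeder has $\mathcal T_0=\mathcal T$ if and only if $\mathcal T$ is a finite union of open intervals and contains an interval $(0,T')$ with $T'>0$. All lines can be given the same prescribed ratio $R/X>0$, and the ratios $k_{p,k}/k_{q,k}$ can be made equal within any prescribed relative tolerance.*

*(ii) For $\tau>0$, the set $\mathcal T_\tau$ is always a finite union of open intervals. Conversely, if $\mathcal T$ is such a union, then for every sufficiently small $\tau>0$ some feeder has $\mathcal T_\tau=\mathcal T$.*

*In both parts, if $(0,\infty)\setminus\mathcal T$ has $g\ge1$ components, then $2g$ inverters suffice.*

Thus stability for small $T$ is the only restriction on the reduced-order model beyond openness and finiteness. The threshold of the homogeneous case can be lost under an arbitrarily small departure from proportional gains. By (2), part (ii) says that $\theta\mathcal T$ is the exact stability set of some 60 Hz feeder for every large $\theta$.

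### D. Number of Stability Windows

Theorem 1 spends up to two inverters on each gap. A star can do much better, because every pair of its outer inverters can create a gap.

**Theorem 2.**

*(i) At any equilibrium of the model of [1], with any graph and any loads, $\mathcal T_0$ has at most $N^2-N/2+1$ windows. For $\tau>0$, $\mathcal T_\tau$ has at most $N(3N+2M)+1$ windows.*

*(ii) For each $N\ge3$, some star with $N$ inverters has at least $\binom{N-1}{2}+1$ windows for all sufficiently small $\tau\ge0$. Its $R/X$ ratios can be taken in any prescribed open interval of positive numbers.*

In the construction, each outer inverter is slightly unstable and is damped through line $0$. When two of them have the same frequency, they can swing against each other without exciting that line. This is the interference mechanism of Friedrich and Wintgen [11]. We arrange for every pair of frequencies to cross at a different value of $T$.

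### E. Stability in the Plane of the Two Time Constants

The outer inverters can also act as tuned vibration absorbers [12] for the central one. The next lemma shows that the damping profiles they provide are rich enough.

**Lemma 4.** *Let $\mathcal K\subset(0,\infty)\times[0,\infty)$ be compact. Consider functions of two types, with $\ell\in\mathbb R$:*

$$
\begin{aligned}
\text{type 1:}\quad d(T,t)&=\Gamma-i\sqrt T\big(\ell-\tfrac{3}{4T}\big), &&\Gamma>0,\\
\text{type 2:}\quad d(T,t)&=\Gamma-t-i\sqrt T\big(\ell-\tfrac1T\big), &&\Gamma>\max_{\mathcal K}t .
\end{aligned}
$$

*The finite sums $m-\sum_k b_kT\operatorname{Re}(1/d_k)$, with $m\in\mathbb R$, $b_k>0$ and each $d_k$ of either type, are dense in $C(\mathcal K,\mathbb R)$.*

**Theorem 3.** *Let $\mathcal K\subset(0,\infty)\times[0,\infty)$ be compact, let $f:\mathcal K\to\mathbb R$ be continuous, and let $\epsilon>0$. For every sufficiently small $r>0$, there are a star with at most three distinct $R/X$ ratios and a constant $\beta>0$ such that*

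$$\big|\beta\,\alpha(A(T,rt))-f(T,t)\big|<\epsilon\qquad\text{for all }(T,t)\in\mathcal K.$$

Taking $f=-1$ on one set and $f=1$ on another gives the following.

**Corollary 1.** *Let $\mathcal K_s,\mathcal K_u\subset(0,\infty)\times[0,\infty)$ be disjoint compact sets. For every sufficiently small $r>0$, some star has $\alpha(A(T,rt))<0$ on $\mathcal K_s$ and $\alpha(A(T,rt))>0$ on $\mathcal K_u$.*

The stable region can therefore have any number of islands and holes. Taking $\mathcal K_u=\{(1,0)\}$ and $\mathcal K_s=\{(1,1)\}$ gives a stable feeder with an unstable reduced-order model, with $\tau/T$ as small as desired. By (2), taking points on a ray shows that raising all frequency droop gains by a common factor can destroy and restore stability any number of times.

## V. Numerical Illustration

### A. Two Windows with One Cable Type

Take a star with two inverters and

$$R/X=2,\qquad (X_0,X_1)=(0.025,\,2.5),\qquad (k_{p,0},k_{p,1})=(2.5,\,262.5),\qquad k_{q,0}=k_{q,1}=0.05.$$

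If the outer inverter is rated at 1% of the base power and the central one at 100%, both frequency droops are about 0.7%. At $\tau=0$, Lemma 1 gives

$$
\begin{aligned}
25\chi={}&25\sigma^6+110.2\sigma^5+(180.64+1030T)\sigma^4+(130.68+4343.2T)\sigma^3\\
&+(35.24+5604.64T+10500T^2)\sigma^2+(2291.44T+42420T^2)\sigma+32340T^2 .
\end{aligned}
$$

The first column of the Routh array starts with $25,\ 110.2$ and ends with $32340T^2$. Its other entries, rounded, are as follows.

| $T$ (s) | $\sigma^4$ | $\sigma^3$ | $\sigma^2$ | $\sigma^1$ | Reduced-order model |
|---|---|---|---|---|---|
| 0.25 | 162.2 | 291.5 | 331.6 | 73.9 | stable |
| 1 | 195.7 | 1097 | 1269 | −1448 | unstable |
| 5 | 374.5 | 7906 | 7868 | $2.16\cdot10^4$ | stable |

### B. Stabilization by Line Dynamics

In scaling A, take $n=1$, $(\rho_0,\rho_1)=(3,1)$, $(m_0,m_1)=(8,-10)$, $l_k=-c_k$ and $\kappa_1^2=79$. Then

$$\operatorname{tr}J(1,t)=-2+1.6t,\qquad \det J(1,t)=-1+2t+0.6t^2 .$$

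So $J(1,0)$ has a positive eigenvalue, while $J(1,1)$ is Hurwitz. By Lemma 2, for large $\lambda$ and $T=1$ this feeder is unstable at $\tau=0$ and stable at $\tau=\lambda^{-3/2}$. Two inverters and ordinary $R/X$ ratios suffice for this effect.

## VI. Conclusions

Outside the corner certified by timescale separation, the stability region of a droop-controlled feeder obeys no general monotonicity rule. A bisection on the filter time constant need not find the first or the last stability boundary. Instability of the reduced-order model does not imply instability of the full model.

These are worst-case results. The general constructions use small stability margins, very unequal inverter ratings and filters much slower than the lines. Theorem 3 also uses nearly lossless lines. We have not determined how many windows remain when margins and rating ratios are bounded.

## Appendix

### Proof of Lemma 1

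Put $x_p=X^{1/2}I_D$ and $x_q=-X^{1/2}I_Q$. Eliminating $\delta,\omega,V$ from the Laplace transform of (1) contributes the factor $(sw^2)^N$ to the determinant and leaves

$$
\begin{bmatrix}I+L_P/(sw)&-(\varrho+\tau sI)\\ \varrho+\tau sI& I+L_Q/w\end{bmatrix}\begin{bmatrix}x_p\\x_q\end{bmatrix}=0 .
$$

The Schur complement of the lower right block is $Z\Psi Z/(\sigma w)$. This proves the first claim. Formula (4) follows from $Z^{-2}+S^2=I$ and

$$wW=wI-L_Q+L_Q^2(wI+L_Q)^{-1}.\qquad\blacksquare$$

### Proof of Lemma 2

Orient all lines away from inverter $0$, and let $u=(X_k^{-1/2})_{k=0}^n$. Then

$$L_P=k_{p,0}uu^\top+\operatorname{diag}(0,k_{p,1}/X_1,\dots,k_{p,n}/X_n),$$

and likewise for $L_Q$. By (5),

$$Z^{-1}L_PZ^{-1}=\lambda I+\eta\sqrt\lambda\,H_\lambda,\qquad SL_QS=I+\eta\big(\operatorname{diag}(m_k)+o(1)\big),\tag{8}$$

where $H_\lambda$ is real symmetric and tends to $H$. In particular, $L_Q=\operatorname{diag}(c_k)+O(\eta)$.

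Let $\sigma=i\Omega+\eta\xi/2$. The first, fourth and fifth terms of (4) are

$$
\begin{aligned}
\sigma^2&=-\Omega^2+i\Omega\eta\xi+O(\eta^2),\\
\sigma SL_Q^2(wI+L_Q)^{-1}S&=\operatorname{diag}(c_k)-\sigma^{-1}\operatorname{diag}\big(c_k(1+c_k)\big)+O(\eta),\\
\Delta&=(\tau/T)\sigma^3\big(\operatorname{diag}(\gamma_k)+o(1)\big).
\end{aligned}
$$

Add the other two terms using (8) and divide by $i\Omega\eta$. In scaling A we have $\Omega\eta=\sqrt T$ and $|\Omega^2\eta|\to\infty$. In scaling B the term $cI$ cancels against $\lambda T-\Omega^2$, and $\Omega^2\eta\to T$. In both cases we obtain (6).

For real $T$, we now locate all roots of $\chi$ by Hurwitz's theorem on zeros of limits.

- By (6), there are $N$ roots $i\Omega+\eta\xi/2$ with $\xi$ tending to the eigenvalues of $J$. Their conjugates are $N$ further roots.
- For bounded $\sigma$ away from the points $-1-c_k$, we have $\chi/(\lambda T)^N\to\prod_k(\sigma+1+c_k)$. So $N$ roots tend to these points.
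- If $t>0$, put $v=\tau s$. On compact sets of $v\ne0$, $|\sigma|$ is at least a constant times $\lambda/\eta$. Then (3) gives $\Psi/\sigma^2\to Z^{-2}(I+(\varrho+vI)^2)$. So there are $2N$ roots with $v\to-\rho_k\pm i$.

These account for all $5N$ roots, or all $3N$ if $t=0$. The last two groups eventually have $\operatorname{Re}\sigma\le-1$, so the first group determines $\alpha$. The argument applies along any convergent sequence of parameters, which gives (7) locally uniformly. $\blacksquare$

### Proof of Lemma 3(a)

Here $t=\tau\lambda^2\le1/\lambda$, so the limit matrix is $J(T,0)$. All estimates are uniform in the allowed $\tau$. Write $\mathsf m=\operatorname{diag}(m_k)$.

**Step 1: no crossings at extreme values of $T$.** Let the data range over a compact set on which

$$x^*\mathsf mx\ne0\quad\text{for every eigenvector }x\text{ of }H.\tag{9}$$

We claim that there are $0<T_-<T_+$ such that, for large $\lambda$, $A(T,\tau)$ has no eigenvalue on the imaginary axis when $T\notin[T_-,T_+]$.

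Suppose not. Zero is never an eigenvalue, since $L_P\succ0$. So there is a sequence with $\lambda\to\infty$, convergent data, and $T\to0$ or $T\to\infty$, along which $\Psi(i\nu)x=0$ for some $\nu>0$ and unit vector $x$. By (3),

$$z\Psi=TL_P+\sigma w\,(wI+L_Q)^{-1}(DwI+L_Q),\qquad D=1+(\rho+iu)^2,\quad u=\tau\nu/T .$$

The number $1/w$ lies in the disc $|y-\frac12|\le\frac12$. If $D+cy=0$ for some $y$ in this disc, the real and imaginary parts give $u^2\ge z$ and $2\rho|u|\le c/2$. This is impossible if $\tau=0$. It is also impossible if $\rho\ge1$, because then $c\le2$. Since $|D|\to\infty$ as $|u|\to\infty$, compactness shows that $|D+c/w|$ is bounded away from zero.

The symmetric matrix $L_Q$ tends to $cI$. Hence the second term of $z\Psi$ has smallest singular value at least a constant times $\nu|w|$. Therefore

$$\nu|w|=O(\lambda T),\qquad\text{and so}\qquad \Delta=O(\nu\tau\lambda)=O(\nu/\lambda^2).\tag{10}$$

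The fourth term of (4) equals $\sigma\big[c(w+c)^{-1}I+O(1/(\lambda|w|))\big]$. Multiplying $\Psi x=0$ by $\lambda/\sigma$ and using (8) and (10), we get

$$\big((a_1+ia_2)I-\mathsf m-ibH_\lambda\big)x=o(1)+O(1/|w|),\tag{11}$$

where

$$a_1=\frac{\lambda h}{(1+c)^2+\nu^2},\qquad a_2=\lambda\nu-\frac{\lambda^2T}{\nu}-\frac{\lambda c\nu}{(1+c)^2+\nu^2},\qquad b=\frac{T\sqrt\lambda}{\nu}.$$

Take the inner product of (11) with $x$. The real part shows that $a_1$ is bounded, so $\nu^2$ is at least a constant times $\lambda$. By (10), $T$ is bounded away from zero. Thus $T\to\infty$, the right side of (11) tends to zero, and (10) gives $b\to\infty$.

The imaginary part gives $a_2=O(b)$. Multiplying this by $\nu/(\lambda^2T)$ yields $\nu^2/(\lambda T)\to1$. Hence $a_1\to0$, and the real part gives $x^*\mathsf mx\to0$. Dividing (11) by $b$ shows that every limit point of $x$ is an eigenvector of $H$. This contradicts (9).

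**Step 2: $\mathcal I=[T_1,T_2]$.** Take $n=1$, $l_0=l_1=0$, $\kappa_1=\kappa$ and $m_{0,1}=\bar m\pm\kappa\sqrt{2T_2}$. The eigenvalues of $J(T,0)$ are $\bar m-h/T\pm\kappa\sqrt{2T_2-T}$, so

$$f(T):=\alpha(J(T,0))=\bar m-h/T+\kappa\operatorname{Re}\sqrt{2T_2-T}.$$

On $(0,2T_2)$ we have $f''<0$. Impose the two conditions

$$f(T_2)=0,\qquad \int_0^1f'\big(T_1+y(T_2-T_1)\big)\,dy=0.\tag{12}$$

They form a nonsingular affine system in $(\bar m,\kappa)$, with solution

$$\kappa^*=\frac{h\big(\sqrt{2T_2-T_1}+\sqrt{T_2}\big)}{T_1T_2},\qquad \bar m^*=\frac h{T_2}-\kappa^*\sqrt{T_2}\le\frac h{T_2}-\frac{2h}{T_1}<0 .$$

For these values, $f\ge0$ exactly on $\mathcal I$. This includes the case $T_1=T_2$. The unit eigenvectors of $H$ give $x^*\mathsf mx=\bar m$, so (9) holds near $(\bar m^*,\kappa^*)$.

Let $U=[T_1/2,3T_2/2]$. On $U$ the rightmost eigenvalue of $J$ is simple. By (6), the corresponding root $\xi_\lambda(T)$ is analytic on a fixed complex neighborhood of $U$, is continuous in $(\bar m,\kappa)$, and converges uniformly. By Cauchy's estimates, $f_\lambda:=\operatorname{Re}\xi_\lambda$ tends to $f$ in $C^2(U)$, uniformly near $(\bar m^*,\kappa^*)$. On $U$ we have $\alpha(A)=\eta f_\lambda/(2T)$.

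Conditions (12) for $f_\lambda$ are thus a continuous, uniformly small perturbation of a nonsingular affine system. By Brouwer's theorem they have a solution tending to $(\bar m^*,\kappa^*)$. For this solution $f_\lambda$ is strictly concave on $U$, so within $U$ it is nonnegative exactly on $\mathcal I$.

Enlarge $[T_-,T_+]$ so that its interior contains $U$. By (7), the star is stable on $[T_-,T_+]\setminus U$. By Step 1 and continuity of the eigenvalues, it is also stable outside $[T_-,T_+]$.

**Step 3: the other cases.** Take $n=0$ and $l_0=0$, so that $f=m_0-h/T$ and (9) means $m_0\ne0$. For $\mathcal I=\emptyset$, take $m_0=-1$. For $\mathcal I=[T_1,\infty)$, choose $m_0\to h/T_1$ with $f_\lambda(T_1)=0$, and note that $f_\lambda'>0$ on a fixed neighborhood of $T_1$. In both cases, (7) and Step 1 settle all remaining $T$. $\blacksquare$

### Proof of Lemma 3(b)

In this proof, put $\vartheta=T/\tau$, $v=\tau s$, $a=\tau k_p/X$ and $c=k_q/X$. By (3), the characteristic polynomial is proportional to

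$$\sum_{j=0}^5p_jv^j=v(1+\vartheta v)^2\big(v^2+v+\tfrac54\big)+(1+\vartheta v)(a+cv)+ac .$$

Its fourth Hurwitz determinant is

$$\mathcal D=(p_4p_3-p_5p_2)(p_2p_1-p_3p_0)-(p_4p_1-p_5p_0)^2 .$$

Stability requires $\mathcal D>0$. Since $p_0>0$, stability can change only at a zero of $\mathcal D$.

The quotient $\mathcal D/\vartheta$ is a polynomial in $(\vartheta,a,c)$ of degree at most five in $\vartheta$. At $c=0$ it equals

$$\big(\tfrac54g-a(1+\vartheta)^2\big)\big(2g+a\vartheta^3\big),\qquad g=1+\vartheta+\tfrac54\vartheta^2.\tag{13}$$

Choose $a$ so that the first factor vanishes at $\vartheta_1=T_1/\tau$. Since $\vartheta_1>4$, we have $\frac54<a<\frac{25}{16}$. Then (13) has a negative constant term, a positive coefficient of $\vartheta^5$, and the simple root $\vartheta_1$ as its only positive root. At $c=0$ the quintic is $1+\vartheta v$ times a quartic with positive coefficients, whose third Hurwitz determinant is the first factor of (13). So the quintic is Hurwitz at $2\vartheta_1$.

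For small $c>0$, adjust $a$ slightly so that $\mathcal D(\vartheta_1)=0$ still holds. This is possible because (13) changes sign with $a$ there. All the properties just listed persist. Hence $\mathcal D\le0$ on $(0,\vartheta_1]$, and the feeder is stable on $(\vartheta_1,\infty)$. $\blacksquare$

### Proof of Theorem 1

By the Routh–Hurwitz criterion, $\mathcal T_\tau$ is defined by finitely many strict polynomial inequalities. It is therefore a finite union of open intervals. A linear singularly perturbed system with Hurwitz slow and fast matrices is stable for all small values of the parameter [13, Ch. 2]. In the reduced-order model the slow matrix is $A^{(s)}$, and the fast matrix is block triangular with diagonal blocks $-I$ and $E$. So $\mathcal T_0$ contains all small $T>0$.

For the converses, feeders that share only the substation are decoupled, so joining them intersects their stability sets. In (i), each component of the complement of $\mathcal T$ is covered by Lemma 3(a). Use the prescribed $\rho$ and a common large $\lambda$. By (5), every ratio $k_{p,k}/k_{q,k}$ equals $\rho^2\lambda(1+O(1/\lambda))$.

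In (ii), do the same with $\rho=1$ and $\tau\le\lambda^{-3}$, and use Lemma 3(b) for a component $(0,T_1]$. If $\mathcal T$ is empty, write its complement as $(0,1]\cup[1,\infty)$. Each of these two pieces needs one inverter. $\blacksquare$

### Proof of Theorem 2

**(i)** We count crossings in the standard way (cf. [9], [10]) and use the structure of the model to bound the degree. For a real matrix with eigenvalues $s_j$, let $\Pi=\prod_{j<k}(-s_j-s_k)$. This is the determinant of minus the second additive compound matrix, so it is a polynomial in the entries. It is positive for a Hurwitz matrix.

The determinant of $A(T,\tau)$ is a constant times $T^{-2N}$, and the constant is nonzero if a window exists. So at each endpoint of a window in $(0,\infty)$ there is a pair of imaginary eigenvalues, and $\Pi=0$. An endpoint shared by two windows is a zero of even order. Hence $\mathsf w$ windows require at least $2(\mathsf w-1)$ positive zeros, counted with multiplicity.

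For $\tau>0$, the matrix $A$ is affine in $1/T$, and only $2N$ of its rows depend on $T$. Row $(j,k)$ of the compound is linear in rows $j$ and $k$ of $A$. So $\Pi$ has degree at most $2N(3N+2M)$ in $1/T$, which gives the second bound.

For $\tau=0$, the power injections do not depend on $\omega$. Thus, for some constant matrices $F_j$,

$$
TA(T,0)=\begin{bmatrix}0&TI&0\\F_1&-I&F_2\\F_3&0&E\end{bmatrix},\quad\text{which is similar to}\quad \sqrt T\begin{bmatrix}0&I&0\\F_1&0&F_2\\0&0&0\end{bmatrix}+\begin{bmatrix}0&0&0\\0&-I&0\\F_3&0&E\end{bmatrix}.
$$

Suppose first that $F_1$ has distinct nonzero eigenvalues $\phi_j$. Then the matrix multiplying $\sqrt T$ is diagonalizable. By Gershgorin's theorem in its eigenbasis, as $T\to\infty$ the matrix $TA$ has $N$ bounded eigenvalues and $2N$ eigenvalues $\pm\sqrt{T\phi_j}+O(1)$. So at most

$$\binom{3N}2-\binom N2-N=4N^2-2N$$

factors of $\Pi(TA)$ are unbounded, and each is $O(\sqrt T)$. Hence $\Pi(TA)$ has degree at most $2N^2-N$ in $T$. Its coefficients are continuous in $F_1$, so this holds for all $F_1$. The first bound follows.

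**(ii)** Use scaling A with $n=N-1$. Choose the $\rho_k$ in the given interval so that $c_1,\dots,c_n$ are distinct and have distinct pairwise sums. For small $\kappa>0$, take

$$m_0=-1,\quad l_0=0,\qquad m_k=\kappa^3,\quad l_k=-c_k^2,\quad \kappa_k=\kappa\quad(k\ge1).$$

At $t=0$ we have $J_{kk}=\kappa^3+i(c_k-c_k^2T)/\sqrt T$ for $k\ge1$. The entries $J_{jj}$ and $J_{kk}$ coincide exactly at $T_{jk}=1/(c_j+c_k)$. There the difference of the $j$th and $k$th coordinate vectors is an eigenvector, so $\alpha(J)\ge\kappa^3>0$.

The $\binom n2$ distinct points $T_{jk}$ cut $(0,\infty)$ into $\binom n2+1$ intervals. Fix a test point in each. At a test point the diagonal entries of $J$ stay separated as $\kappa\to0$. One eigenvalue has real part tending to $-1$, and the others are

$$J_{kk}-\frac{\kappa^2T}{J_{kk}-J_{00}}+O(\kappa^3).$$

Since $\operatorname{Re}(J_{kk}-J_{00})\to1$, their real parts are negative for small $\kappa$.

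Fix such a $\kappa$. By (7), for large $\lambda$ and all $\tau\in[0,\lambda^{-2}]$, the star is stable at every test point and unstable at every $T_{jk}$. $\blacksquare$

### Proof of Lemma 4

The sums form a convex cone that contains the constants. Suppose it is not dense. By the Hahn–Banach and Riesz theorems, there is a nonzero finite signed measure $\mu$ on $\mathcal K$ with

$$\mu(\mathcal K)=0,\qquad F(\Gamma,\ell):=\int T\operatorname{Re}(1/d)\,d\mu\ge0$$

for all $d$ of either type. Let $p_a(y)=a/(\pi(a^2+y^2))$ be the Poisson kernel.

For type 1,

$$T\operatorname{Re}(1/d)=\pi\sqrt T\,p_{\Gamma/\sqrt T}\big(\ell-\tfrac3{4T}\big).$$

Integrate $F$ against a compactly supported continuous function $\varphi(\ell)\ge0$ and let $\Gamma\to0$. This gives $\int\sqrt T\,\varphi(\frac3{4T})\,d\mu\ge0$. So the $T$-marginal of $\mu$ is nonnegative. Its total mass is zero, so it vanishes.

For type 2,

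$$T\operatorname{Re}(1/d)=\pi\sqrt T\,p_{(\Gamma-t)/\sqrt T}\big(\ell-\tfrac1T\big).$$

Hence $\int F\,d\ell=\pi\int\sqrt T\,d\mu=0$. Since $F$ is continuous and nonnegative, it vanishes identically. Its Fourier transform in $\ell$ gives

$$\int\sqrt T\,e^{ik/T}e^{-k\Gamma/\sqrt T}e^{kt/\sqrt T}\,d\mu=0\qquad\big(k>0,\ \Gamma>\max_{\mathcal K}t\big).$$

Fix $k$ and take $\Gamma=\Gamma_0+j$ for $j=0,1,2,\dots$. Polynomials in $e^{-k/\sqrt T}$ are dense in the continuous functions of $T$ on a compact subinterval of $(0,\infty)$. Therefore

$$\int\psi(T)\,e^{kt/\sqrt T}\,d\mu=0$$

for every continuous $\psi$ and every $k>0$. This integral is entire in $k$, so all its Taylor coefficients vanish. Since $\psi$ is arbitrary, $\mu$ annihilates every polynomial in $(T,t)$. Thus $\mu=0$, a contradiction. $\blacksquare$

### Proof of Theorem 3

We make four approximations, each uniform on $\mathcal K$ and each fixed before the next is chosen.

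First, Lemma 4 gives a function $g=m-\sum_{k=1}^nb_kT\operatorname{Re}(1/d_k)$ as close to $Tf$ as desired. Let $\Gamma_k,\ell_k$ be the parameters of $d_k$.

Second, for $q>0$ let $J_q$ be the symmetric matrix with diagonal $(qm,-d_1,\dots,-d_n)$, entries $i\sqrt{qb_kT}$ in positions $(0,k)$ and $(k,0)$, and zeros elsewhere. The real parts of the $d_k$ have a positive lower bound on $\mathcal K$. As $q\to0$, exactly one eigenvalue $\xi$ tends to zero, and it is the rightmost one. It satisfies

$$\xi=qm-q\sum_k\frac{b_kT}{\xi+d_k}.$$

Hence $\alpha(J_q)/q\to g$.

Third, for $\zeta>0$ choose data in scaling A as follows. Let $\rho_0=\zeta$. Let $\rho_k=2\zeta$ if $d_k$ has type 1, and $\rho_k=1$ if it has type 2. Put

$$m_0=\frac{qm}{\zeta^2},\qquad l_0=0,\qquad m_k=-\frac{\Gamma_k}{\zeta^2},\qquad l_k=\frac{\ell_k}{\zeta^2},\qquad \kappa_k=\frac{\sqrt{qb_k}}{\zeta^2}.$$

As $\zeta\to0$, the pair $(\zeta^2c_k,\gamma_k)$ tends to $(1,0)$ for $k=0$, to $(\frac14,0)$ for type 1, and to $(0,1)$ for type 2. Therefore

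$$\zeta^2J(T,t/\zeta^2)-\frac{i}{\sqrt T}I\to J_q .$$

The imaginary shift does not affect $\alpha$, and $\alpha$ is uniformly continuous on bounded sets of matrices. So $\zeta^2\alpha(J(T,t/\zeta^2))\to\alpha(J_q)$.

Fourth, put $r=\lambda^{-3/2}\zeta^{-2}$. By (7), as $\lambda\to\infty$,

$$2T\sqrt\lambda\;\alpha(A(T,rt))\to\alpha(J(T,t/\zeta^2)).$$

Set $\beta=2\zeta^2\sqrt\lambda/q$. Combining the four steps, we can make $T\beta\,\alpha(A(T,rt))$ differ from $Tf$ by less than $\epsilon\min_{\mathcal K}T$ for all large $\lambda$, that is, for all small $r$. Dividing by $T$ proves the theorem. $\blacksquare$
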